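# Cycle and Minor Constraints versus the Semidefinite Relaxation of AC Optimal Power Flow: Sharp Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable relaxations of alternating current optimal power flow (AC OPF) replace a large semidefinite constraint by constraints on small minors and on cycles of the network. In this paper, we determine how much this replacement can lose. We say that a relaxation has accuracy $D$ if each of its points can be made positive semidefinite without changing the diagonal, moving each entry by at most $D$ times its suitably normalized $2\times2$ principal minor. On a network with $n$ buses, we show that the cycle relaxation has worst-case accuracy $\Theta(\log^2 n)$, and accuracy $O(\log n)$ if the network is planar. We then give an explicit second-order cone program (SOCP) of size $O(n^3\log^2 n)$ with the same upper bounds. Finally, we show that the best accuracy of any SOCP relaxation of size $N$ is $\Theta(\log n/\log\log N)$, from quasi-polynomial $N$ up to $2^n$.

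## 1 Introduction

### 1.1 Approaches to replacing the semidefinite constraint

The semidefinite programming (SDP) relaxation of AC OPF gives strong dual bounds [1, 23], but it is expensive on large networks. Kocuk, Dey and Sun [18, 19] obtain competitive bounds from SOCP relaxations strengthened on minors and cycles. The starting point of [19] is that a Hermitian matrix with nonnegative diagonal is positive semidefinite (PSD) if all its $2\times2$ minors vanish. At the solution of a relaxation, however, the minors usually do not vanish. This raises the question of how much of the SDP constraint such local conditions retain, and whether another SOCP could retain more.

Earlier work falls into three groups. The first concerns exactness. Clique constraints guarantee a PSD completion on chordal graphs [14], and cycle constraints do so for real matrices on graphs with no $K_4$ minor [22]. Vanishing edge minors and consistent angles around cycles give a rank-one completion [4]. These results do not bound the error when their hypotheses fail.

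The second group consists of negative results. The $3\times3$ PSD cone has no SOCP representation [8]. Constraints on all $k\times k$ principal submatrices leave a constant relative error in the Frobenius norm, even when $k$ is a small constant fraction of $n$ [3]. Approximating the PSD cone up to a small dilation about the identity requires superpolynomially many linear or small semidefinite constraints [9, 30]. These error measures give no special role to matrices of rank close to one, which are the relevant ones in AC OPF.

The third group studies linear programming hierarchies for Boolean problems. Strong lower bounds are known [5, 21], but hierarchies of subexponential size do recover some spectral information [15, 20, 28].

### 1.2 Our contributions

We measure the error in each entry against the $2\times2$ principal minor of that entry. In a power network, this compares the change in the flow on a line with the mismatch that the relaxed solution already has on that line. Our results are as follows.

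1. PSD constraints on the cycles of the network have accuracy $O(\log^2 n)$, and this is sharp. On planar networks they have accuracy $O(\log n)$ (Theorems 3.1 and 5.1).
2. An explicit SOCP of size $O(n^3\log^2n)$, built from the Type 1 and Type 2 minors of [19], satisfies the same upper bounds (Theorem 4.1).
3. For $2^{\log^{10}n}\le N\le 2^n$, the best accuracy of an SOCP of size $N$, with arbitrary auxiliary variables, is $\Theta(\log n/\log\log N)$ (Corollary 5.1).

We are not aware of an earlier polylogarithmic guarantee of this type for general meshed networks.

The proofs adapt several known tools. We build partitions of unity from random partitions as in [24], and correct phases with a device suggested by Nash's rapid oscillations of small amplitude [27]. We also use Maurey's sampling argument [29] and weighted $L^p$ estimates for heat semigroups [6, 26]. The lower bounds use sparse graphs as in [5, 25], together with the lifting method of [12, 21], of which we prove the version needed here.

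Section 2 defines accuracy. Section 3 treats cycle constraints, and Section 4 constructs the SOCP relaxations. Section 5 contains the lower bounds, and Section 6 concludes. Two technical proofs are given in the appendices.

## 2 AC Optimal Power Flow and the Accuracy of a Relaxation

Let $(\mathcal B,\mathcal L)$ be a connected network with $n\ge3$ buses. In the lifted variable $X=VV^*$, the flow on a line of admittance $y_{ij}$ is $S_{ij}(X)=\bar y_{ij}(X_{ii}-X_{ij})$. With shunt admittances $y_i$, the SDP relaxation is

$$
\begin{aligned}
z_{\rm SDP}=\min\ &\textstyle\sum_i C_i(\Re s_i^g)\\
\text{s.t. }&\textstyle s_i^g-s_i^d=\bar y_iX_{ii}+\sum_{j:(i,j)\in\mathcal L}S_{ij}(X),\\
&\text{bounds on }s_i^g,\ X_{ii}\text{ and }|S_{ij}(X)|,\qquad X\succeq0 .
\end{aligned}\tag{1}
$$

Let $\mathcal X$ be the set of Hermitian matrices with diagonal entries in $[1/2,2]$. We assume that the voltage bounds imply $X\in\mathcal X$. Any other fixed positive interval changes only the constants. Define

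$$\delta_{ij}(X)=\sqrt{X_{ii}X_{jj}}-|X_{ij}|.$$

When nonnegative, this is within a constant factor of the Type 1 minor $X_{ii}X_{jj}-|X_{ij}|^2$.

**Definition 2.1.** A *relaxation* is a convex set $\mathcal R\subseteq\mathcal X$ that contains every PSD matrix in $\mathcal X$. It has *accuracy* $D\ge1$ on a set $E$ of pairs if, for every $X\in\mathcal R$, there is $Y\succeq0$ with

$$Y_{ii}=X_{ii}\quad(i\in\mathcal B),\qquad |Y_{ij}-X_{ij}|\le D\,\delta_{ij}(X)\quad((i,j)\in E).\tag{2}$$

If $E$ is not specified, it consists of all pairs.

An *SOCP of size $N$* is a projection of a set defined by linear equations and $N$ three-dimensional second-order cone constraints. Linear inequalities are special cases, and a cone of dimension $r$ has size $O(r)$.

**Proposition 2.1.** *Let $\mathcal R$ have accuracy $D$ on $\mathcal L$.*

1. *Passing from $X\in\mathcal R$ to $Y$ preserves all voltage magnitudes and changes each flow by at most $D|y_{ij}|\delta_{ij}(X)$.*
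2. *Suppose that (1) has no duality gap and that $H$ is an optimal multiplier of $X\succeq0$. Replace this constraint by $X\in\mathcal R$, and let $X$ be optimal, with value $z_{\mathcal R}$. Then $z_{\rm SDP}-z_{\mathcal R}\le D\sum_{i\ne j}|H_{ij}|\delta_{ij}(X)$.*
3. *Consider minimizing a loss $\sum_{(i,j)\in\mathcal L}w_{ij}|V_i-t_{ij}V_j|^2$, with $w_{ij}\ge0$ and $t_{ij}\in\mathbb C$, under voltage magnitude bounds only. Its SDP value is at most $1+D$ times its value over $\mathcal R$.*

*Proof.* Part 1 is immediate. In part 2, $H$ is supported on the diagonal and the lines, because the other entries of $X$ occur in no other constraint. Hence $z_{\mathcal R}-z_{\rm SDP}\ge\langle H,X\rangle\ge\langle H,X-Y\rangle$, and (2) applies. In part 3, the lifted term $X_{ii}+|t_{ij}|^2X_{jj}-2\Re(\bar t_{ij}X_{ij})$ is at least $2|t_{ij}|\delta_{ij}(X)$, and it changes by at most $D$ times this quantity. ∎

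Our lower bounds hold already for the ratio in part 3, so they do not depend on the choice of error measure.

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a=\Theta(b)$. A *correlation matrix* is a Hermitian PSD matrix with unit diagonal. Condition (2) is invariant under diagonal congruence, so we may *normalize* $X$ to have unit diagonal. Whenever $\delta_{ij}\ge0$, we then write

$$X_{ij}=\omega_{ij}\cos\theta_{ij},\qquad|\omega_{ij}|=1,\quad\omega_{ji}=\bar\omega_{ij},\quad0\le\theta_{ij}\le\pi/2,$$

so that $\delta_{ij}\asymp\theta_{ij}^2$. For a walk $P$, let $\omega(P)$ be the product of its phases and $\theta(P)$ the sum of its lengths $\theta_{ij}$. We use the same notation for other lengths.

Two facts will be used repeatedly. Entrywise products of correlation matrices are correlation matrices. For numbers in the unit disc, $|\prod a_s-\prod b_s|\le\sum|a_s-b_s|$.

## 3 Minor-based Analysis of the Cycle Relaxation

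The *cycle relaxation* $\mathcal C$ consists of the matrices $X\in\mathcal X$ with $\delta_{ij}(X)\ge0$ on every line, such that the entries on the buses and lines of each cycle have a PSD completion. It imposes the sets $\mathcal S_C$ of [19, Section 3.6] on all cycles.

**Theorem 3.1.** *The relaxation $\mathcal C$ has accuracy $O(\log^2n)$ on $\mathcal L$. If the network is planar, it has accuracy $O(\log n)$ on $\mathcal L$.*

The proof has three steps. We bound the phase around a cycle by the square of its length, choose voltage angles on sets of small diameter, and combine these choices over all scales.

### 3.1 Type 1 and Type 2 minors

For a bus $o$, consider the Schur complement

$$M^o_{ij}=X_{ij}-X_{io}X_{oj}/X_{oo}.$$

Up to the factor $X_{oo}$, its diagonal entries are Type 1 minors and its other entries are Type 2 minors. If $X$ is normalized, then $M^o_{ii}=\sin^2\theta_{oi}$. Thus every correlation matrix satisfies the following inequality with $\eta=0$:

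$$|M^o_{ij}|\le\sin\theta_{oi}\sin\theta_{oj}+\eta(\theta_{oi}+\theta_{oj})^2.\tag{3}$$

**Proposition 3.1.** *Let $X$ be a normalized matrix of order at most $n$, with all $|X_{ij}|\le1$. Suppose that (3) holds for all distinct $o,i,j$, with $\eta\lesssim1/\log n$. Then every simple path $P$ from $i$ to $j$ satisfies*

$$\theta_{ij}\lesssim\theta(P),\qquad|\omega(P)-\omega_{ij}|\lesssim\theta(P)^2.$$

*Proof.* Put $\phi=\theta_{oi}+\theta_{oj}$. By (3), $\cos\theta_{ij}\ge\cos\phi-\eta\phi^2$. If $\theta_{ij}>\phi$, then $0<\phi<\pi/2$ and $\cos\phi-\cos\theta_{ij}\ge(\theta_{ij}-\phi)\,2\phi/\pi$. In all cases,

$$\theta_{ij}\le(1+2\eta)(\theta_{oi}+\theta_{oj}).$$

Halving the number of edges of $P$ repeatedly gives $\theta_{ij}\le(1+2\eta)^{\lceil\log_2n\rceil}\theta(P)\lesssim\theta(P)$.

Since $|X_{ij}-\omega_{ij}|\le\theta_{ij}^2$, inequality (3) also gives

$$|\omega_{ij}-\omega_{io}\omega_{oj}|\lesssim(\theta_{oi}+\theta_{oj})^2.$$

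We prove $|\omega(P)-\omega_{ij}|\le K\theta(P)^2$ by induction on the number of edges. Choose an edge $(u,v)$ whose removal leaves two paths of length at most $\theta(P)/2$. By induction, $\omega(P)$ is within $K\theta(P)^2/2$ of $\omega_{iu}\omega_{uv}\omega_{vj}$. Two applications of the last display show that this product is within $O(\theta(P)^2)$ of $\omega_{ij}$. A large absolute constant $K$ closes the induction. ∎

### 3.2 Local voltage angles

In this subsection and the next, $d$ is a metric on $\mathcal B$, and phases $\omega_{ij}=\bar\omega_{ji}$ are given for all pairs, with $\omega_{ii}=1$. We assume that

$$|\arg\omega(P)|\le d(P)^2\quad\text{for every closed walk }P.\tag{4}$$

Let $T$ be a minimum spanning tree for $d$. After a diagonal unitary congruence, we may assume that $\omega=1$ on $T$. Recall that every edge on the tree path from $i$ to $j$ has length at most $d_{ij}$, and that every cycle has a longest edge outside $T$.

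**Proposition 3.2.** *Let $S\subseteq\mathcal B$ have diameter at most $R\le1/10$. There are unimodular numbers $u_i$, $i\in S$, such that*

$$a_{ij}:=\arg(\omega_{ij}\bar u_iu_j)\quad\text{satisfies}\quad|a_{ij}|\le196Rd_{ij},$$

*and $u_i=u_j$ whenever $d_{ij}\le R/n^2$.*

*Proof.* Call a tree edge short if its length is at most $R/n^2$. Enlarge $S$ by all buses that can be reached from it through short tree edges. The new diameter is at most $2R$. Fix $o\in S$ and set $b_{ij}=\arg(\omega_{oi}\omega_{ij}\omega_{jo})$. Then $|b_{ij}|\le36R^2$ and $b_{ji}=-b_{ij}$.

Consider a walk $P$ in $S$ of length at most $3R$. Each initial segment, closed through $o$, has length at most $7R$, and hence phase angle at most $49R^2$ in absolute value. The partial sums of $b$ along $P$ agree with these angles modulo $2\pi$. Since $(49+36+49)R^2<2\pi$, they agree exactly, by induction. Thus $|b(P)|\le49R^2$, and $|b(P)|\le d(P)^2$ if $P$ is closed.

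A cycle $C$ of length greater than $3R$ splits into at most $2d(C)/R$ such walks. It therefore satisfies $|b(C)|\le98R\,d(C)$.

Let $d'$ be zero on short tree edges and equal to $d$ on other pairs. A longest edge of a cycle $C$ lies outside $T$, so

$$d(C)\le d'(C)+n\min\{R/n^2,\ d'(C)\}.$$

If $d(C)\le3R$, this gives $d(C)^2\le8R\,d'(C)$. Otherwise it gives $d(C)\le2d'(C)$. In both cases, $|b(C)|\le196R\,d'(C)$.

The arc lengths $196Rd'_{ij}-b_{ij}$ consequently have no negative cycle. Shortest-path potentials give real numbers $h_i$ with $|b_{ij}-h_i+h_j|\le196Rd'_{ij}$. Put $u_i=\omega_{io}e^{\mathrm ih_i}$. Then $\omega_{ij}\bar u_iu_j=e^{\mathrm i(b_{ij}-h_i+h_j)}$, which proves the bound. It also shows that $u$ is constant along short tree edges, and the last assertion follows. ∎

### 3.3 Combining the scales

For $\beta\ge1$, a metric is *$\beta$-decomposable* if the following holds for every $R>0$. There is a random partition into sets of diameter at most $R$ such that each ball of radius $R/\beta$ lies in one part with probability at least $1/2$.

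Every $n$-point metric is $O(\log n)$-decomposable [2]. Shortest-path metrics of weighted planar graphs are $O(1)$-decomposable [17]. See also [24] for both statements.

**Proposition 3.3.** *If $d$ is $\beta$-decomposable and (4) holds, there is a correlation matrix $Y$ with*

$$|Y_{ij}-\omega_{ij}|\lesssim(\beta^2+\beta\log n)\,d_{ij}^2\qquad\text{for all }i,j.$$

*Proof.* Let $R_s=2^{-s}/10$ for $s=0,\dots,s_*$, where $R_{s_*}$ is smaller than every distance.

*Partitions of unity.* Call a pair $s$-short if $d_{ij}\le R_s/(2\beta n^2)$. Let $d^s$ be the shortest-path pseudometric obtained by giving these pairs length zero. Then $d-R_s/(2\beta)\le d^s\le d$.

Take a random partition at scale $R_s$. Let $\Omega_s$ index the parts of all its outcomes, and let $p_S$ be the probability of the outcome to which $S\in\Omega_s$ belongs. Define vectors $F(i)\in\mathbb R^{\Omega_s}$ by

$$F_S(i)=\sqrt{p_S}\,\min\{1,\ \beta\,d^s(i,\mathcal B\setminus S)/R_s\}.$$

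Decomposability gives $\|F(i)\|^2\ge1/8$. In each outcome at most two parts contain $i$ or $j$, so $\|F(i)-F(j)\|\le\sqrt2\,\beta d^s_{ij}/R_s$. Put

$$c^S_{ij}=\frac{F_S(i)F_S(j)}{\|F(i)\|\,\|F(j)\|},\qquad c^s_{ij}=\sum_{S\in\Omega_s}c^S_{ij}.$$

Each matrix $c^S$ is PSD, entrywise nonnegative, and supported on $S\times S$. Moreover,

$$0\le1-c^s_{ij}\lesssim\min\{1,\ \beta^2d_{ij}^2/R_s^2\},\tag{5}$$

and $c^s_{ij}=1$ on the diagonal and on $s$-short pairs.

Apply Proposition 3.2 to each $S\in\Omega_s$, obtaining $u^S$ and $a^S$. Define the average phase error

$$A^s_{ij}=\sum_{S\in\Omega_s}c^S_{ij}a^S_{ij}.$$

Then $|A^s_{ij}|\lesssim R_sd_{ij}$ and $A^{s_*}=0$.

*The largest scale.* The correlation matrix $Y^{\rm top}_{ij}=\sum_{S\in\Omega_0}c^S_{ij}u_i^S\bar u_j^S$ satisfies

$$Y^{\rm top}_{ij}=\omega_{ij}\sum_{S\in\Omega_0}c^S_{ij}e^{-\mathrm ia^S_{ij}}=\omega_{ij}e^{-\mathrm iA^0_{ij}}+O(\beta^2d_{ij}^2).$$

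Its phase error is of first order in $d_{ij}$. We remove this error one scale at a time.

*Correction factors.* For $s<s_*$, let $m_s=\lceil\beta/R_s^2\rceil$ and

$$Y^s_{ij}=1-\frac1{m_s}+\frac1{m_s}\sum_{S\in\Omega_s}\sum_{S'\in\Omega_{s+1}}c^S_{ij}c^{S'}_{ij}\,e^{\mathrm im_s(a^S_{ij}-a^{S'}_{ij})}.$$

The exponential equals $v_i\bar v_j$, where $v_i=(\bar u_i^Su_i^{S'})^{m_s}$. Hence $Y^s$ is a correlation matrix. Expanding the exponential gives

$$Y^s_{ij}=1-\frac{1-c^s_{ij}c^{s+1}_{ij}}{m_s}+\mathrm i\big(A^s_{ij}c^{s+1}_{ij}-A^{s+1}_{ij}c^s_{ij}\big)+O(m_sR_s^2d_{ij}^2).$$

By (5) and $\min\{1,x^2\}\le x$, we obtain

$$Y^s_{ij}=e^{\mathrm i(A^s_{ij}-A^{s+1}_{ij})}+O(\beta d_{ij}^2).\tag{6}$$

For most scales the error in (6) is smaller. If $R_s<d_{ij}$, then $A^s_{ij}=A^{s+1}_{ij}=0$ and $Y^s_{ij}=1-1/m_s$. These errors sum to $O(d_{ij}^2)$. If the pair is $(s+1)$-short, all the angles that occur equal $\arg\omega_{ij}$, and the error is zero. Only $O(\log(\beta n))$ scales remain.

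Let $Y$ be the entrywise product of $Y^{\rm top}$ and all the $Y^s$. The phases telescope to $\omega_{ij}$, and the errors sum to $O(\beta^2+\beta\log n)\,d_{ij}^2$. ∎

**Corollary 3.1.** *Let normalized entries $X_{ij}=\omega_{ij}\cos\theta_{ij}$ be given on the edges of a connected graph on $\mathcal B$. Suppose that $|\omega(C)-1|\lesssim\theta(C)^2$ for every cycle $C$. Then (2) holds on these edges for some $Y\succeq0$ with $D=O(\log^2n)$, and with $D=O(\log n)$ if the graph is planar.*

*Proof.* Give each edge the length $\ell_{ij}=K\theta_{ij}+\zeta$, where $K$ is a large constant and $\zeta>0$. Then $|\arg\omega(P)|\le\ell(P)^2$ for cycles. The same holds for closed walks, since these decompose into cycles and backtracks.

Let $d$ be the shortest-path metric. Assign to each pair the phase $\tilde\omega_{ij}$ of a fixed shortest path. These phases satisfy (4), and $|\tilde\omega_{ij}-X_{ij}|\lesssim\ell_{ij}^2$ on every edge. Apply Proposition 3.3 and let $\zeta\to0$, using compactness of the set of correlation matrices. ∎

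*Proof of Theorem 3.1.* Normalize $X\in\mathcal C$. Proposition 3.1, applied to a PSD completion on a cycle $C$, gives $|\omega(C)-1|\lesssim\theta(C)^2$. Now apply Corollary 3.1. ∎

## 4 SOCP Relaxations Based on Minors

For a fixed bus $o$ and a fixed vector $z$, the condition $z^*M^oz\ge0$ is the rotated cone constraint

$$|z^*Xe_o|^2\le X_{oo}\,(z^*Xz).\tag{7}$$

These valid inequalities are due to Kim, Kojima and Yamashita [16], and they were applied to 3-cycles in OPF by Geth and Foster [10]. We show that fixed finite families of them suffice.

### 4.1 A relaxation of polynomial size

Put $\eta_0=1/(4\log_2n)$. Choose a set $U$ of unit vectors in $\mathbb C^2$, containing $(1,0)$, such that every unit vector is within $\eta_0$ of a unimodular multiple of a member of $U$. The complex projective line has real dimension two, so we can take $|U|=O(\log^2n)$.

Let $\mathcal T$ consist of the matrices $X\in\mathcal X$ that satisfy (7) for all distinct $o,i,j$ and all $z=\alpha e_i+\alpha'e_j$ with $(\alpha,\alpha')\in U$.

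**Theorem 4.1.** *The relaxation $\mathcal T$ is an SOCP of size $O(n^3\log^2n)$. It has accuracy $O(\log^2n)$ on all pairs, and accuracy $O(\log n)$ on the lines of any planar network.*

*Proof.* Let $M$ be the block of $M^o$ on $\{i,j\}$. Its diagonal is nonnegative, so all $\delta_{oi}\ge0$. Suppose that its eigenvalues are $\lambda_1$ and $\lambda_2<0$. Testing a member of $U$ close to the second eigenvector gives $(1-\eta_0^2)|\lambda_2|\le\eta_0^2\lambda_1$. Hence, in all cases, $\det M\ge-O(\eta_0^2)(\operatorname{tr}M)^2$, and

$$|M_{ij}|\le\sqrt{M_{ii}M_{jj}}+O(\eta_0)\operatorname{tr}M.$$

The diagonal of $X$ lies in $[1/2,2]$, so normalization gives (3) with $\eta\lesssim\eta_0$. Apply Proposition 3.1, and then Corollary 3.1 to the complete graph or to the planar network. ∎

### 4.2 Larger relaxations

Let $\mathcal T_k$ be obtained from $\mathcal T$ by adding (7) for every $o$ and every sum $z$ of $k$ vectors, with repetitions allowed, from

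$$\{\zeta\,2^ae_j:\ \zeta^4=1,\ a\in\{0,\dots,n^3\},\ j\in\mathcal B\}.$$

**Theorem 4.2.** *For $\log^8n\le k\le n$, the relaxation $\mathcal T_k$ is an SOCP of size $n^{O(k)}$ with accuracy $O(\log n/\log k)$.*

The main step is the following proposition, which is proved in Appendix A.

**Proposition 4.1.** *Let $X$ be a Hermitian matrix with unit diagonal, indexed by a metric space with at most $n$ points. Suppose that $0\le1-|X_{ij}|\lesssim d_{ij}^2$, and that for some $\sigma\ge0$,*

$$z^*Xz\ge-\sigma\Big(\sum_j|z_j|\,d_{oj}\Big)^2\qquad\text{for all }o\text{ and }z.\tag{8}$$

*Then, for each $\varepsilon\in(0,1]$, there is a correlation matrix $Y$ with*

$$|Y_{ij}-X_{ij}|\lesssim\big(\varepsilon^{-1}+\sigma\varepsilon^{-4}(2n)^{4\varepsilon}\log n\big)\,d_{ij}^2.$$

*Proof of Theorem 4.2.* The size bound follows by counting. We may assume that $n$ is large. Let $X\in\mathcal T_k$, put $D=\log n/\log k$, and let $d$ be the shortest-path pseudometric of $\theta$ on the complete graph. By Proposition 3.1, $d_{ij}\asymp\theta_{ij}$, and $|\omega(P)-1|\lesssim d(P)^2$ for closed walks.

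*Sets with a limited range of distances.* Consider a set of buses whose mutual distances are positive and within a factor $n^{2n+1}$ of each other. Fix $o$ in the set, and restrict $M=M^o$ to it. Put $\mu=\max_j\sqrt{M_{jj}}$. Since $\sqrt{M_{jj}}\asymp d_{oj}$, for each $j\ne o$ there is an allowed exponent $a_j$ with $\mu/2<2^{a_j}\sqrt{M_{jj}}\le\mu$.

Given $z$ supported on the set, write $z-z_oe_o=Z\,\mathbb E\xi$. Here $\xi$ is a random vector of the form $\zeta2^{a_j}e_j$, and

$$Z=\sum_{j\ne o}(|\Re z_j|+|\Im z_j|)2^{-a_j}\lesssim\mu^{-1}\sum_j|z_j|d_{oj}.$$

Apply (7) to a sum of $k$ independent copies of $\xi$ and take expectations. This gives $k(k-1)(\mathbb E\xi)^*M(\mathbb E\xi)+k\mu^2\ge0$. Since $Me_o=0$,

$$z^*Xz\ge z^*Mz\ge-Z^2\mu^2/(k-1).$$

Thus (8) holds with $\sigma\lesssim1/k$. It remains true after normalization and after any diagonal unitary congruence. Take $\varepsilon=\log k/(8\log2n)$, so that $(2n)^{4\varepsilon}=\sqrt k$. Since $\sqrt k\ge\log^4n$, Proposition 4.1 gives error $O(Dd_{ij}^2)$ on this set.

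*The general case.* Normalize $X$, and make $\omega=1$ on a minimum spanning tree for $d$. For a subtree $S$, let $\Delta(S)$ be its total length. Then $|X_{ij}-1|\lesssim\Delta(S)^2$ for $i,j\in S$.

Starting from the whole tree, split each subtree $S$ with $\Delta(S)>0$ as follows. Delete its edges in decreasing order of length. Stop when none is left, or when the next one is shorter than $t/n^2$, where $t$ is the last deleted length. Call the resulting components the children of $S$.

Each child has total length at most $t/n$. Distances between different children lie in $[t,n^{2n+1}t]$. Choose a representative in each child, and apply the first part of the proof to the representatives. This assigns a unit vector to each child. Give every bus in $S$ the vector of its child, and give every bus outside $S$ the vector of one fixed child. Let $Y^S$ be the resulting correlation matrix. Let $Y$ be the entrywise product of these matrices, of which there are fewer than $n$.

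Fix $i,j$, and let $S$ be the smallest subtree of the construction that contains both. If $\Delta(S)=0$, then $Y_{ij}=X_{ij}=1$. Otherwise, let $r,r'$ represent the children that contain $i,j$. The pairs $(r,r')$ and $(j,i)$, together with tree paths inside these children, form a closed walk of length $O(d_{ij})$. Hence $X_{rr'}=X_{ij}+O(d_{ij}^2)$, and $Y^S_{ij}=X_{ij}+O(Dd_{ij}^2)$.

A subtree of the construction that contains exactly one of $i,j$ has total length at most $d_{ij}/n$. Its factor is therefore $1+O(Dd_{ij}^2/n^2)$. All other factors equal one. Thus $|Y_{ij}-X_{ij}|\lesssim Dd_{ij}^2\lesssim D\delta_{ij}$. ∎

## 5 Lower Bounds

### 5.1 The cycle relaxation

For a graph with edge set $E$ and signs $\sigma_{ij}\in\{\pm1\}$, define

$$\Lambda(X)=\frac1{|E|}\sum_{(i,j)\in E}(1-\sigma_{ij}\Re X_{ij}).$$

On matrices with unit diagonal, this is a loss of the kind in Proposition 2.1.

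**Proposition 5.1.** *For every large $m$, there is a connected signed graph on $m$ vertices, with no cycle shorter than some integer $g\asymp\log m$, such that $\Lambda(Y)\ge1/8$ for every correlation matrix $Y$.*

*Proof.* There are graphs with $m$ vertices, at least $6m$ edges, and girth $\Omega(\log m)$ [7]. Adding bridges makes such a graph connected. Choose independent uniform signs. By Hoeffding's inequality, a fixed $x\in\{\pm1\}^m$ has $x_ix_j\ne\sigma_{ij}$ on less than a quarter of the edges with probability at most $e^{-|E|/8}<2^{-m}$. Fix signs for which no such $x$ exists.

Let $\alpha_{ij}=\arccos(\sigma_{ij}\Re Y_{ij})$. Random hyperplane rounding of $\Re Y$ gives $x_ix_j\ne\sigma_{ij}$ with probability $\alpha_{ij}/\pi$ [11]. The average of $\alpha_{ij}/\pi$ is therefore at least $1/4$. Now use $1-\cos\alpha\ge2(\alpha/\pi)^2$ and convexity. ∎

**Theorem 5.1.** *There are networks on which any accuracy of $\mathcal C$ on $\mathcal L$ is $\Omega(\log^2n)$.*

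*Proof.* Take $m=n$ in Proposition 5.1. Set $X_{ii}=1$, and $X_{ij}=\sigma_{ij}\cos(\pi/g)$ on the lines. Consider a cycle of length $r\ge g$.

If its sign product is positive, the entries $\sigma_{ij}$ have a rank-one completion. If it is negative, the entries $\sigma_{ij}\cos(\pi/r)$ have a PSD completion: take vectors in the plane at successive angles $\pi/r$ and change their signs as needed. In either case, a convex combination with the identity completes $X$ on the cycle.

Hence $X\in\mathcal C$, while $\Lambda(X)\le5/g^2$. Proposition 2.1 gives $1+D\ge g^2/40$. ∎

### 5.2 Arbitrary SOCP relaxations

**Theorem 5.2.** *If a relaxation is an SOCP of size $N$ and has accuracy $D$, then*

$$D\gtrsim\frac{\log n}{\log(\log N+\log n)}.$$

We first construct a matrix that passes all small PSD tests and has small loss. This is a variant of the examples in [5].

**Proposition 5.2.** *For the graph of Proposition 5.1 and any $k\ge g$, there is a real symmetric matrix $Z$ with unit diagonal such that all principal submatrices of order at most $k$ are PSD, and $1-\sigma_{ij}Z_{ij}\lesssim\log k/g$ on every edge.*

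*Proof.* Let $h=\lfloor(g-1)/2\rfloor$ and $r=k^{-12/h}$. Two vertices are joined by at most one nonbacktracking walk $P$ of length at most $h$. Set $Z^0_{ij}=\sigma(P)r^{|P|}$ if this walk exists, where $\sigma(P)$ is its sign product. Otherwise set $Z^0_{ij}=0$.

Fix a set $S$ of at most $k$ vertices. The union of these walks between members of $S$ is a graph with at most $k^3$ vertices. In that graph, let $N_t$ be the matrix of signed counts of nonbacktracking walks of length $t$, and let $\Delta$ be the degree matrix.

A nonbacktracking walk is determined by its endpoints and its positions at multiples of $h$. Hence the absolute row sums of $N_t$ are at most $k^{3\lceil t/h\rceil}$. The series $F(x)=\sum_tx^tN_t$ therefore converges uniformly on $[0,r]$, and

$$\Big\|\sum_{t>h}r^tN_t\Big\|\le\sum_{t>h}k^{-6t/h}\le1/k.$$

We have $N_2=N_1^2-\Delta$, and $N_{t+1}=N_tN_1-N_{t-1}(\Delta-I)$ for $t\ge2$. These give the standard identity

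$$F(x)\big(I-xN_1+x^2(\Delta-I)\big)=(1-x^2)I.$$

Thus the symmetric matrix $F(x)$ is nonsingular on $[0,r]$. Since $F(0)=I$, we get $F(r)\succ0$. It follows that $Z^0+I/k$ is PSD on $S$. Take $Z=(Z^0+I/k)/(1+1/k)$. ∎

Next, we state the lifting step. Let $p\in[m,2m]$ be prime, and let $\Omega=\mathbb F_p^{100}$. Define

$$\gamma(x,y)=x_0+\sum_{r=1}^{99}x_ry_r\qquad(x,y\in\Omega),$$

and apply $\gamma$ coordinatewise to $x,y\in\Omega^m$. For uniform $x$ and $y$, the vector $\gamma(x,y)$ is uniform on $\mathbb F_p^m$.

Suppose that $k\le m$ is even, and that consistent probability distributions are given on all sets of at most $k$ coordinates of $\mathbb F_p^m$. Denote their expectations by $\tilde{\mathbb E}$, and put

$$\mu=\sum_{|\operatorname{supp}\chi|\le k}(\tilde{\mathbb E}\chi)\,\bar\chi,$$

where $\chi$ runs over the characters of $\mathbb F_p^m$. Then $\mu$ is real and $|\mu|\le p^{2k}$. Under the uniform measure, $\mathbb E[\mu f]=\tilde{\mathbb E}f$ whenever $f$ depends on at most $k$ coordinates. The following proposition is proved in Appendix B.

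**Proposition 5.3.** *For large $m$ and all $A,B\subseteq\Omega^m$,*

$$\mathbb E_{x,y}\big[1_A(x)1_B(y)\,\mu(\gamma(x,y))\big]\ge-2p^{-3k}.$$

*Proof of Theorem 5.2.* Choose $m\asymp n^{1/101}$ so that $m|\Omega|\le n$, and take the graph of Proposition 5.1. Let $k=2(\lceil\log_2N\rceil+g)$. We may assume that $n$ is large, $k\le m$ and $D\le\log n$, since otherwise the claim is immediate. Put $\tau=1/(8(1+D))$.

Choose unit vectors $v(a)\in\mathbb R^3$, $a\in\mathbb F_p$, that form an $O(p^{-1/2})$-net of the sphere. For $z\in\mathbb F_p^m$, let $f(z)\in[0,2]$ be the value of $\Lambda$ at the Gram matrix of the vectors $v(z_i)$.

*Local distributions.* On any set of at most $k$ vertices, take Gaussian vectors $\xi_i\in\mathbb R^3$ whose three coordinate families are independent, each with covariance $Z$ from Proposition 5.2. Let $z_i$ index a net point nearest to $\xi_i/\|\xi_i\|$, with a fixed rule for ties. These distributions are consistent.

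On an edge, write $\sigma_{ij}\xi_j=c\,\xi_i+\sqrt{1-c^2}\,\xi'$, where $c=\sigma_{ij}Z_{ij}$ and $\xi'$ is an independent standard Gaussian. The normalized vectors differ by at most $2\|\xi_i-\sigma_{ij}\xi_j\|/\|\xi_i\|$. Since $\mathbb E\|\xi_i\|^{-2}=1$, their mean squared distance is $O(1-c)$. Consequently,

$$\tilde{\mathbb E}f\lesssim\log k/g.\tag{9}$$

*The slack matrix.* Label $m|\Omega|$ of the buses by pairs $(i,s)$, where $i$ is a vertex and $s\in\Omega$. Each $x\in\Omega^m$ places a copy of the graph on the buses $(i,x_i)$. By Propositions 2.1 and 5.1, the inequality $\Lambda\ge\tau$ for this copy holds at every point of the relaxation with unit diagonal.

Each $y\in\Omega^m$ defines a correlation matrix, by assigning the vector $v(\gamma(s,y_i))$ to bus $(i,s)$ and a fixed unit vector to the other buses. The slack of inequality $x$ at matrix $y$ is $f(\gamma(x,y))-\tau$.

By conic duality, this slack matrix is a sum of $N+1$ nonnegative matrices of rank at most three, one for each cone and one for the constant term (see [13]). To ensure dual attainment, we first restrict the product of cones to the smallest face containing the feasible points.

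*Reduction to rank one.* Consider one summand. Its entries are at most two. Choose a basis of rows of maximum volume, so that every row has a coefficient vector in $[-1,1]^3$. Let $\zeta=\tau/(2N+2)$. Write each coefficient vector as a convex combination of the corners of its cell in a grid of mesh $\zeta/6$.

Every corner that is used defines a row with entries at least $-\zeta$. After adding $\zeta$ to every entry, the summand is therefore a sum of $O(\zeta^{-3})$ nonnegative rank-one matrices. Thus $f(\gamma(x,y))-\tau/2$ is a sum of $O(N^4\tau^{-3})$ such matrices, each with entries at most two.

By taking level sets of its two factors, each rank-one matrix becomes a nonnegative combination of matrices $1_A(x)1_B(y)$, of total weight at most two. Proposition 5.3 and the choice of $k$ now give

$$\tilde{\mathbb E}f-\tau/2\ge-O(N^4\tau^{-3}p^{-3k})\ge-\tau/4.$$

Together with (9), this yields $\tau\lesssim\log k/g$, which proves the theorem. ∎

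**Corollary 5.1.** *For $2^{\log^{10}n}\le N\le2^n$, the best accuracy of an SOCP relaxation of size at most $N$ is*

$$\Theta\!\left(\frac{\log n}{\log\log N}\right).$$

*Proof.* The lower bound is Theorem 5.2. For the upper bound, apply Theorem 4.2 with $k=\lfloor c\log N/\log n\rfloor$ for a small constant $c>0$. For large $n$, we have $\log^8n\le k\le n$ and $\log k\asymp\log\log N$. ∎

## 6 Conclusion

We have shown that constraints on cycles and small minors recover the SDP constraint up to a polylogarithmic multiple of the edge minors, on every network. The bound for cycles is sharp. From quasi-polynomial size on, the inequalities (7) are optimal up to a constant factor among all SOCP relaxations of the PSD constraint.

These results compare relaxations with the SDP, and they do not bound the gap between the SDP and AC OPF itself. The matrix $Y$ satisfies the flow constraints only up to the error in Proposition 2.1. Theorem 5.2 concerns sets that contain all correlation matrices, so it does not cover cuts derived from line data or tightened angle bounds.

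Two questions remain open. For SOCPs of polynomial size, the best accuracy lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$. For planar networks, we do not know whether the $O(\log n)$ bound for the cycle relaxation is sharp.

## Appendix A: Proof of Proposition 4.1

**Duality.** The Hermitian matrices $Y$ with unit diagonal and $|Y_{ij}-X_{ij}|\le Dd_{ij}^2$ form a compact convex set. By separation, this set meets the PSD cone if

$$\langle H,X\rangle\ge-D\sum_{i\ne j}|H_{ij}|d_{ij}^2\qquad\text{for all }H\succeq0.$$

The inequality is clear for diagonal $H$. Otherwise put $w_{ij}=|H_{ij}|$, and scale $H$ so that $\sum_{i\ne j}w_{ij}d_{ij}^2=1$. Set

$$\lambda=4/\varepsilon,\qquad p=1+\varepsilon,\qquad\kappa=(2n)^\varepsilon,$$

$$L=\sum_{i<j}w_{ij}(e_i-\omega_{ji}e_j)(e_i-\omega_{ji}e_j)^*,\qquad A=H+\lambda L.$$

We have $\langle L,X\rangle=\sum_{i\ne j}w_{ij}(1-|X_{ij}|)\lesssim1$. It therefore suffices to prove

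$$\langle A,X\rangle\ge-O(\sigma\lambda^4\kappa^4\log n).\tag{10}$$

**A decomposition of $A$.** Let $\pi$ be the average of the uniform distribution and the distribution $(\sum_jw_{ij}d_{ij}^2)_i$. Then $\pi_i\ge1/(2n)$ and $\sum_jw_{ij}d_{ij}^2\le2\pi_i$. Below, $\|\cdot\|_p$ is the norm of $L^p(\pi)$. Put

$$\Pi=\operatorname{diag}(\pi),\qquad\tilde A=\Pi^{-1/2}A\Pi^{-1/2},\qquad K_t=\Pi^{-1/2}e^{-t\tilde A}\Pi^{-1/2},$$

and let $z_{o,t}=e_o-\Pi K_te_o$. Then $\sum_o\pi_oz_{o,t}z_{o,t}^*=\Pi^{1/2}(I-e^{-t\tilde A})^2\Pi^{1/2}$. For $x\ge0$, we have $\int_0^\infty(1-e^{-tx})^2t^{-2}dt=(2\ln2)x$. Hence (8) gives

$$(2\ln2)\langle A,X\rangle=\int_0^\infty\sum_o\pi_o\,z_{o,t}^*Xz_{o,t}\frac{dt}{t^2}\ge-\sigma\int_0^\infty\sum_o\pi_om_o(t)^2\frac{dt}{t^2},\tag{11}$$

where $m_o(t)=\sum_j\pi_j|K_t(j,o)|\,d_{oj}$. It remains to bound the last integral.

**A differential inequality.** Fix $o$, and let $u=K_te_o$, so that $\Pi u'=-Au$. Write $u_i=a_i\varphi_i$ with $a_i\ge0$ and $|\varphi_i|=1$. For positive weights $\rho_i$ independent of $t$, put $f_i=\rho_ia_i$ and $b_i=\rho_i^pa_i^\varepsilon$. With products of vectors taken entrywise,

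$$\frac d{dt}\|f\|_p^p=-p\,\Re\big[(b\varphi)^*A(a\varphi)\big].$$

The contribution of $H$ to this real part is

$$(\sqrt{ab}\,\varphi)^*H(\sqrt{ab}\,\varphi)+\sum_{i<j}\Re(\bar\varphi_iH_{ij}\varphi_j)\big(\sqrt{a_ib_j}-\sqrt{a_jb_i}\big)^2.$$

Its first term is nonnegative. The contribution of $L$ is at least $\sum_{i<j}w_{ij}(a_i-a_j)(b_i-b_j)$. Therefore $\frac d{dt}\|f\|_p^p\le-p\sum_{i<j}w_{ij}\Psi_{ij}$, where

$$\Psi_{ij}=\lambda(a_i-a_j)(b_i-b_j)-\big(\sqrt{a_ib_j}-\sqrt{a_jb_i}\big)^2.$$

To bound $\Psi_{ij}$, assume that $a_i\ge a_j$ and $a_i>0$. Let $r\le r'$ be the two weights, and let $h=r'-r$. Choose $l\in\{i,j\}$ with $\rho_l=r'$, and put

$$G=f_l^\varepsilon,\qquad Q=r^p(a_i-a_j)^2a_i^{\varepsilon-1}.$$

Suppose first that both weights are replaced by $r$. By concavity, the first term of $\Psi_{ij}$ is then at least $\lambda\varepsilon Q=4Q$. The square is at most $Q$, because $0\le x^{\varepsilon/2}-x^{1/2}\le1-x$ on $[0,1]$.

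Restoring the weight $r'$ increases $b_l$ by at most $2hG$. It changes the expression inside the square by at most $(a_iGh^2/r')^{1/2}$, because $1-x^{p/2}\le1-x$ on $[0,1]$. Thus

$$\Psi_{ij}\ge2Q-2\lambda hG(a_i-a_j)-2a_iGh^2/r'.$$

If $h\ge r'/2$, then $2\lambda hG(a_i-a_j)\le4\lambda a_iGh^2/r'$. If $h<r'/2$, then $r^p\ge(r')^p/4$, and completing the square gives

$$2\lambda hG(a_i-a_j)-2Q\le2\lambda^2h^2G^2a_i^{1-\varepsilon}/(r')^p\le2\lambda^2a_iGh^2/r'.$$

In both cases, $\Psi_{ij}\ge-3\lambda^2a_iGh^2/r'$. Since $G\le\kappa\|f\|_p^\varepsilon$, we conclude that

$$\frac d{dt}\|f\|_p\le3\lambda^2\kappa\sum_{i\ne j}w_{ij}a_i\frac{(\rho_i-\rho_j)^2}{\max\{\rho_i,\rho_j\}}.\tag{12}$$

Taking $\rho=1$ gives $\|a(t)\|_1\le\|a(t)\|_p\le\|a(0)\|_p\le\kappa$. As $K_t$ is Hermitian,

$$\sum_j\pi_j|K_t(j,o)|\le\kappa,\qquad\sum_o\pi_o|K_t(j,o)|\le\kappa.\tag{13}$$

**Summing over scales.** Fix $T>0$. Call a pair short if $d_{ij}\le\sqrt T/n^2$, long if $d_{ij}>\sqrt T$, and medium otherwise. Let $d^T$ be the shortest-path pseudometric in which short pairs have length zero. Then $d\le d^T+\eta_T$, where $\eta_T$ is the sum of the lengths of all short pairs.

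Put $\bar a_i^o=\int_0^T|K_t(i,o)|\,dt$. Summing over ordered pairs, define

$$U_o=\sum_{\rm medium}w_{ij}d_{ij}^2\bar a_i^o,\qquad V_o=\sum_{\rm long}w_{ij}d_{ij}\bar a_i^o.$$

Use (12) with $\rho_j=R+d^T_{oj}$, where $R>0$. The fraction in (12) vanishes on short pairs, and it is always at most $\min\{d_{ij},d_{ij}^2/R\}$. Integration over $[0,T]$ gives

$$m_o(T)\le\kappa\eta_T+\kappa R+3\lambda^2\kappa(U_o/R+V_o).$$

Take $R=\sqrt{U_o}$, or let $R\to0$ if $U_o=0$. By (13), we have $\sum_{i\ne j}w_{ij}d_{ij}^2\bar a_i^o\le2\kappa T$. The Cauchy–Schwarz inequality then gives $V_o^2\le2\kappa T\sum_{\rm long}w_{ij}\bar a_i^o$. Also, $\sum_o\pi_o\bar a_i^o\le\kappa T$. Hence

$$\sum_o\pi_om_o(T)^2\lesssim\kappa^2\eta_T^2+\lambda^4\kappa^4T\sum_{\text{not short}}w_{ij}\min\{d_{ij}^2,T\}.$$

A pair is short exactly when $T\ge n^4d_{ij}^2$. Its contribution to $\eta_T$ therefore has norm $n^{-2}$ in $L^2(dT/T^2)$, so $\int_0^\infty\eta_T^2\,dT/T^2\le1$. Moreover,

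$$\int_0^{n^4d_{ij}^2}\min\{d_{ij}^2,T\}\frac{dT}T=(1+4\ln n)\,d_{ij}^2.$$

The last integral in (11) is thus $O(\lambda^4\kappa^4\log n)$. This proves (10). ∎

## Appendix B: Proof of Proposition 5.3

The argument follows the approach of [12, 21], with an alphabet of size $p$. Put $q=|\Omega|=p^{100}$.

**Decomposing a rectangle.** A *piece* is a nonempty rectangle $A'\times B'$, together with a set $J$ of coordinates on which both $x$ and $y$ are constant. Call it *good* if, for every nonempty set $I$ disjoint from $J$, neither $x_I$ nor $y_I$ takes any value with probability greater than $q^{-0.8|I|}$. Probabilities refer to the uniform distribution on the piece.

Start with $A\times B$ and $J=\emptyset$. While the current piece is nonempty and not good, choose a violating set $I$ and value, say of $x_I$. Remove the part with this value, and split it according to $y_I$. This creates at most $q^{|I|}$ children, each with fixed set $J\cup I$. Continue with the remainder, and treat the children in the same way. The process ends with a partition into good pieces.

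A removal for $I$ deletes at least a fraction $q^{-0.8|I|}$ of the current rectangle. It can therefore occur at most $1+2m(\ln q)q^{0.8|I|}$ times for one piece. For large $m$, a piece thus has at most $q^{1.85s}$ children with $|I|=s$.

Summing over the compositions of $t$, we find that at most $2^tq^{1.85t}$ pieces have $|J|=t$. Each has measure at most $q^{-2t}$. The pieces with $|J|>k/2$ therefore have total measure at most

$$\sum_{t>k/2}(2q^{-0.15})^t\le p^{-5k}.$$

Since $|\mu|\le p^{2k}$, their total contribution is at least $-p^{-3k}$.

**The remaining pieces.** Consider a good piece with $|J|\le k/2$. For a nontrivial character $\chi$ of $\mathbb F_p$, the matrix $(\chi(\gamma(x,y)))_{x,y\in\Omega}$ is a tensor product of one rank-one matrix and 99 Fourier matrices. Its norm is $p^{50.5}$.

On the piece, $x$ and $y$ are independent. Their marginals on $t$ coordinates outside $J$ have Euclidean norm at most $q^{-0.4t}$. Hence a character whose support consists of $t$ such coordinates has expectation at most $p^{50.5t}q^{-0.8t}\le p^{-29t}$ in modulus.

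The density of $z=\gamma(x,y)$ on the piece is therefore

$$C(z)\Big(1+\sum_\chi c_\chi\chi(z)\Big),\qquad\sum_{|\operatorname{supp}\chi|=t}|c_\chi|\le(mp)^tp^{-29t}\le p^{-27t}.$$

Here $C$ is the indicator of the fixed value of $z_J$, scaled to have mean one. The sum runs over nontrivial characters supported outside $J$.

If $|\operatorname{supp}\chi|\le k/2$, then $C\chi$ depends on at most $k$ coordinates, so $|\mathbb E[\mu C\chi]|\le\tilde{\mathbb E}C$. These terms, together with the constant term, contribute a nonnegative amount. The other terms contribute at least

$$-p^{2k}\sum_{t>k/2}p^{-27t}\ge-p^{-3k}.$$

Thus the conditional mean of $\mu(\gamma(x,y))$ on each such piece is at least $-p^{-3k}$. Adding the contributions of the two classes of pieces proves the proposition. ∎
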